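\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Perfect Secret Keys and Private Keys without Randomization for Multiterminal Source Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The secret and private keys of Ye and Narayan (2005) are exactly uniform and exactly independent of the public communication. For biased sources, their terminals resort to private randomization on a rare event. We ask what can be achieved without it, when the key of one designated terminal must have both exact properties and the other key holders must recover it with high probability. For any number of terminals, unrestricted interaction and any finite source with rational probabilities, we give a single-letter capacity formula. It is the minimum of the Csisz\'ar--Narayan capacity and the value of a convex program involving a min-entropy and the $\ell$-adic absolute values of the probabilities. For arbitrary real probabilities, we determine the capacity when only the designated terminal and the helpers transmit. In the biased binary models of Ye and Narayan, the capacity is zero for almost all parameters. For rational parameters it is positive exactly when a coprimality condition holds, and then the second terminal has to transmit.
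\end{abstract}

\section{Introduction}

Terminals that observe correlated signals can agree on a secret by public discussion \cite{Mau93,AhlCsi93}. For a discrete memoryless multiple source (DMMS) with $d$ components, Csisz\'ar and Narayan \cite{CsiNar04} found the largest rate of a secret key (SK) shared by all the terminals. They also found the largest rate of a private key (PK), shared by some terminals and concealed from the remaining ``helpers.'' Ye and Narayan \cite{YeNar05} attained these capacities in four binary models, with keys that satisfy the secrecy and uniformity conditions {\it exactly}. Their constructions are of two kinds.

\noindent (i) When the observed bits are unbiased (their Models 1 and 3), the key is a column index in the standard array of a linear code. It is a function of the observations.

\noindent (ii) When the bits are biased (their Models 2 and 4), the key is the position of the observed sequence in a ``regular subset'' of equiprobable sequences. If the sequence lies in no regular subset, the key is drawn at random.

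The random draw in (ii) occurs with exponentially small probability, and the definition of a key in \cite{YeNar05} does not provide for it. Can it be removed at no cost in exactness or rate? The answer depends on the arithmetic of the source. For example, let terminal 2 observe bits of bias $q$, and let terminal 1 observe them through a binary symmetric channel with crossover probability $1/3$. If $q=1/5$, no deterministic protocol gives terminal 1 an exact key of positive rate. If $q=1/4$, the full SK-capacity is attainable, but no positive rate is attainable unless terminal 2 transmits.

Earlier work obtains exactness from additional resources or from special structure. Hayashi, Tyagi and Watanabe \cite[Sec.~II]{HayTya16} make a nearly secure key exactly secure by local randomization, and note by a one-sample example that this conversion fails for deterministic protocols. Perfect keys, even with zero error, are known for linear and hypergraphical sources built from uniform variables \cite{NitNar10,Cha11,MukCha26}. For a single terminal, exactly uniform bits can be extracted at the entropy rate if their number may vary \cite{Neu51,Eli72}, and nearly uniform bits if it is fixed \cite{VemVer95}. Closest in spirit is the study of the dice and coins that a biased coin can simulate in a bounded number of tosses \cite{FelImp93,SzaVel93,DouMau07}, where algebraic obstructions already appear. We know of no published capacity formula for exact keys generated deterministically from general biased sources.

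Our contribution has three parts. Theorem 1 shows, for every DMMS, that key agreement and exactness can be treated separately. Theorem 2 evaluates the resulting capacity for arbitrary real probabilities when only terminal 1 and the helpers transmit. Theorem 3, the main result, evaluates it under unrestricted interaction for rational probabilities. There, messages of vanishing rate from the other terminals change the arithmetic of what terminal 1 observes. Theorem 4 applies these results to the models of \cite{YeNar05}. We do not evaluate the interactive capacity for general irrational sources, and we make no claim of computational efficiency.

\section{Preliminaries}

Let $X_1,\dots,X_d$ be random variables (rvs) with finite alphabets and a known joint probability mass function (pmf). Terminal $i$ observes ${\bf X}_i$, its component of $n$ i.i.d. repetitions. The key is meant for a set $A$ of at least two terminals, with $1\in A$. Put $Z=(X_i,\ i\notin A)$, and let ${\cal Z}$ be the set of its values of positive probability. The SK problem is the case $A=\{1,\dots,d\}$, in which $Z$ is constant.

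All protocols are {\it deterministic}. Each public transmission is a function of the sender's observations and of the earlier transmissions. We write ${\bf F}$ for the transcript. Since the key must be concealed from the helpers, we may assume that they begin by revealing ${\bf Z}$. Logarithms are to base 2.

{\bf Definition 1}: A rv $K_1=K_1({\bf X}_1,{\bf F})$ with values in a set of size $M$ is {\it perfect} if
\[
I(K_1\wedge {\bf Z},{\bf F})=0,\qquad H(K_1)=\log M .
\]
The {\it perfect capacity} $C^0$ is the supremum of $\liminf_n\frac1n\log M$ over sequences of protocols with a perfect $K_1$ and with estimates $K_i=K_i({\bf X}_i,{\bf F})$ such that $\Pr(K_i=K_1,\ i\in A)\to1$. The {\it extraction rate} $U$ is the supremum of $\frac1n\log M$ over all $n$ and all perfect $K_1$, with no agreement required. If the terminals in $A\setminus\{1\}$ must be silent, we write $C^0_\to$ and $U_\to$.

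Let $C$ be the usual SK- or PK-capacity, for which secrecy and uniformity need only hold asymptotically. It has a single-letter expression and is attained by deterministic protocols \cite{CsiNar04}. Put
\[
C_\to=\min_{i\in A\setminus\{1\}}I(X_1\wedge X_i|Z).
\]

We use three standard tools. The first is a general form of the regular subsets of \cite{YeNar05}.

{\bf Lemma 1}: Let $(X,G,Y_1,\dots,Y_k)$ be a DMMS observed $N$ times, let $R<\min_iI(X\wedge Y_i|G)$, and let $M\le2^{NR}$. For each sequence ${\bf g}$ there are disjoint {\it regular subsets}, each consisting of $M$ sequences ${\bf x}$ of one joint type with ${\bf g}$, with the following property. Except with probability exponentially small in $N$, ${\bf X}$ lies in a regular subset for ${\bf G}$, and for each $i$ it can be recovered from ${\bf Y}_i$, ${\bf G}$ and the name of that subset.

{\it Proof}: Split each conditional type class at random into sets of size $M$ and a smaller remainder. Fix $\delta>0$ with $R+2\delta<\min_iI(X\wedge Y_i|G)$. For typical observations, the class $T$ of ${\bf X}$ has at least $2^{N[H(X|G)-\delta]}$ members, and at most $2^{N[H(X|Y_i,G)+\delta]}$ of them are jointly typical with $({\bf Y}_i,{\bf G})$. The probability that ${\bf X}$ is in the remainder is at most $M/|T|$. So is the probability that a given other member of $T$ shares its set. The union bound completes the proof. \hfill$\Box$

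{\bf Lemma 2}: Let $w$ be a nonnegative function on a finite set, let $\lambda_0\in\{1,\infty\}$, and suppose that $\log\sum_xw(x)^\lambda\ge R+\lambda r$ for $0<\lambda<\lambda_0$. Then some pmf $Q$ on $\{w>0\}$ satisfies
\[
H(Q)+\lambda\sum_xQ(x)\log w(x)\ge R+\lambda r\quad\mbox{for all finite }\lambda\in[0,\lambda_0].
\]

{\it Proof}: The left side is concave in $Q$ and affine in $\lambda$, and its maximum over $Q$ is $\log\sum_{w(x)>0}w(x)^\lambda$. Apply the minimax theorem on bounded intervals of $\lambda$, and use compactness in $Q$. \hfill$\Box$

A {\it seminorm} on a commutative ring will always be multiplicative. Thus it is a map $|\cdot|$ into $[0,\infty)$ with $|0|=0$, $|1|=1$, $|aa'|=|a||a'|$ and $|a+a'|\le|a|+|a'|$. Its powers $|\cdot|^\lambda$, $0<\lambda\le1$, are seminorms. So is the indicator function of the complement of a maximal ideal. We write $|\cdot|_\infty$ for the usual absolute value. For a prime $\ell$, the $\ell$-adic absolute value is $|\ell^ku/v|_\ell=\ell^{-k}$, where $\ell\nmid uv$. It satisfies $|a+a'|_\ell\le\max\{|a|_\ell,|a'|_\ell\}$.

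By Ostrowski's theorems, a seminorm that exceeds 1 at some integer equals $|\varphi(\cdot)|_\infty^\lambda$, for a ring homomorphism $\varphi$ into $\mathbb C$ and $0<\lambda\le1$. On a subring of $\mathbb Q$, every other seminorm is $|\cdot|_\ell^\lambda$ with $\lambda>0$, or a pointwise limit of these as $\lambda\to0$ or $\lambda\to\infty$.

{\bf Lemma 3} (Berkovich): Let a commutative ring be generated by $y_1,\dots,y_k$, with positive weights $\omega_1,\dots,\omega_k$. If no seminorm satisfies $|y_i|\le\omega_i$ for all $i$, then $1=\sum_\alpha c_\alpha y^\alpha$, a finite sum with integer coefficients and $\sum_\alpha|c_\alpha|_\infty\,\omega^\alpha<1$.

{\it Proof}: Let $\|a\|$ be the infimum of $\sum|c_\alpha|_\infty\omega^\alpha$ over such representations of $a$. If $\|1\|=1$, the separated completion under $\|\cdot\|$ is a nonzero commutative Banach ring. Every such ring has a multiplicative seminorm bounded by its norm \cite[Thm.~1.2.1]{Ber90}, contrary to the hypothesis. Hence $\|1\|<1$. \hfill$\Box$

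\section{Main Results}

\noindent{\bf MODEL A:} {\it The joint pmf and the communication are arbitrary.}

Fix $0<R<\min\{C,U\}$. The following scheme spends the observations in stages, so that those not yet used can replace the random draw of \cite{YeNar05}.

\noindent{\it (i) Block communication}: Take an ordinary key protocol of rate close to $C$ on blocks of a large length $m$. Let $G$ be its transcript, including the helpers' observations. By Fano's inequality and data processing, we may assume that
\begin{equation}\label{block}
I(X_1^m\wedge X_i^m|G)>mR,\qquad i\in A\setminus\{1\}.
\end{equation}
Take also a protocol that extracts a perfect $b$-valued rv from $m_0$ samples, with $\log b>m_0R$. Divide the observations into $J+1$ segments of $N$ blocks each. Let $M$ be the largest power of $b$ not exceeding $2^{NmR}$. For large $N$, repeated extraction from one segment yields a perfect $M$-valued rv.

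\noindent{\it (ii) Key construction}: For $j=1,\dots,J$ in turn, the terminals run the block protocol on every block of segment $j$. They apply Lemma 1 with $X=X_1^m$ and with the $X_i^m$, $i\in A\setminus\{1\}$, as side information. If the sequence of terminal 1 lies in a regular subset, terminal 1 names that subset and takes as $K^{(j)}$ the position of its sequence there. Otherwise it announces a failure.

\noindent{\it (iii) After a failure}: If segment $j$ fails, step (ii) is abandoned. The terminals run the extraction protocol on the untouched segments $j+1,\dots,J+1$, and these supply $K^{(j)},\dots,K^{(J)}$. In all cases $K_1=(K^{(1)},\dots,K^{(J)})$.

{\bf Theorem 1}: For every DMMS,
\[
C^0=\min\{C,U\},\qquad C^0_\to=\min\{C_\to,U_\to\}.
\]
Every smaller rate is attained with exponentially small probability of disagreement.

{\it Remark}: If $X_1$ is uniform and independent of $Z$, then $U=H(X_1)\ge C$. Thus $C^0=C$, whatever the rest of the joint pmf.

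\medskip
\noindent{\bf MODEL B:} {\it The joint pmf is arbitrary. Only terminal 1 and the helpers transmit.}

For a pmf $P$ on a finite set ${\cal X}$, let $\mathbb Z[P]$ be the subring of $\mathbb R$ generated by its values. Let ${\cal V}(P)$ be the set of pmfs on ${\cal X}$ that satisfy every polynomial equation with integer coefficients satisfied by $P$. For an integer $b\ge2$ and a real $\rho>0$, call $(b,\rho)$ {\it admissible for $P$} if
\begin{align}
\max_xQ(x)&\le b^{-\rho}&&\mbox{for all }Q\in{\cal V}(P),\label{ad1}\\
b^\rho&\le|b|^\rho\sum_x|P(x)|&&\mbox{for all seminorms on }\mathbb Z[P].\label{ad2}
\end{align}

{\bf Proposition 1}: If ${\cal X}^n$ can be partitioned into $M\ge2$ sets of equal $P^n$-probability, then $(M,1/n)$ is admissible for $P$. Conversely, let $(b,\rho)$ be admissible and $0<\rho'<\rho$. Then for some $n$ and some integer $k\ge\rho'n$, the set ${\cal X}^n$ can be partitioned into $b^k$ sets of equal probability.

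{\bf Theorem 2}: For every DMMS, $C^0_\to=\min\{C_\to,U_\to\}$ with
\[
U_\to=\sup\{\rho\log b:\ (b,\rho)\mbox{ is admissible for }P_{X_1|Z=z}\mbox{ for all }z\in{\cal Z}\},
\]
where $\sup\emptyset=0$.

\medskip
\noindent{\bf MODEL C:} {\it The joint pmf is rational. Communication is unrestricted.}

For $z\in{\cal Z}$, let $B_z$ be the smallest subset of $A$ containing 1 such that $X_{B_z}$ and $X_{A\setminus B_z}$ are independent given $Z=z$. For a prime $\ell$, put
\[
W_{z,\ell}(x_1)=\max_{(x_i,\ i\in B_z\setminus\{1\})}\big|\Pr(X_{B_z}=x_{B_z}|Z=z)\big|_\ell .
\]
Let $H_\infty(X_1|Z=z)=-\log\max_x\Pr(X_1=x|Z=z)$.

In Model B, terminal 1 is limited by the $\ell$-adic sizes of its {\it marginal} probabilities. Cancellation can make these smaller than $W_{z,\ell}$. The other terminals can undo the cancellation as follows.

\noindent{\it (i) Concealed bits}: Each of them computes a bounded number of bits from a long block of its observations. Using a bounded number of extra samples, it makes these bits influence the conditional law of terminal 1's observations. The transcript stays exactly independent of the bits.

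\noindent{\it (ii) Extraction}: Terminal 1 applies Proposition 1 to the conditional pmf of its block given the transcript.

{\bf Theorem 3}: For every DMMS with rational probabilities, $C^0=\min\{C,U\}$, where $U$ is the maximum of $R=\sum_\ell r_\ell$ over nonnegative numbers $r_\ell$, indexed by the primes, such that for all $z\in{\cal Z}$
\begin{align}
R&\le H_\infty(X_1|Z=z),\label{c1}\\
R+\lambda r_\ell&\le\log\sum_xW_{z,\ell}(x)^\lambda\qquad\mbox{for all primes $\ell$ and all }\lambda>0.\label{c2}
\end{align}

{\it Remark}: The number $r_\ell$ is the part of the rate contributed by the power of $\ell$ in the key size. It vanishes unless $\ell$ divides a denominator of the conditional probabilities. Other primes still impose constraints. For instance, if $d=2$ and $X_1=X_2$ has pmf $(3,4,4,5)/16$, every perfect key size is a power of 2, yet $C^0=\log3$ because of the primes 3 and 5.

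\medskip
\noindent{\bf MODEL D:} {\it Let $X_1=X_2\oplus V$, where $X_2$ and $V$ are independent bits with $\Pr(X_2=1)=q\in(0,1)$ and $\Pr(V=1)=p\in(0,\frac12)$.}

This is Model 2 of \cite{YeNar05}. In Model 4 of \cite{YeNar05}, the pair $(X_1,X_2\oplus X_3)$ has this pmf given either value of the helper's bit $X_3$. Put $\pi=p+q-2pq$. In both models $C=C_\to=h(\pi)-h(p)$, where $h$ is the binary entropy function. Put
\[
C^*=\min\{h(\pi)-h(p),\ -\log\max(\pi,1-\pi)\}.
\]

{\bf Theorem 4}: The following hold in Models 2 and 4 of \cite{YeNar05}.

(a) If $p$ and $q$ are algebraically independent over $\mathbb Q$, every perfect $K_1$ is constant, for every $n$.

(b) Let $p$ and $q$ be rational, with $\frac p{1-p}=\frac\alpha\beta$ and $\frac q{1-q}=\frac{\alpha'}{\beta'}$ in lowest terms. Then $C^0=C^*$ if $\gcd(\alpha\beta,\alpha'\beta')=1$, and $C^0=0$ otherwise.

(c) $C^0_\to=0$ unless $\pi/(1-\pi)$ and its reciprocal are algebraic integers. In particular, $C^0_\to=0$ for rational $p,q$ with $q\ne\frac12$.

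(d) $C^0_\to=C^*$ whenever $\log[\pi(1-\pi)]$ is rational, which holds for a dense set of $\pi$.

\section{Proofs}

\subsection{Proof of Theorem 1}

The bounds $C^0\le\min\{C,U\}$ and $C^0_\to\le U_\to$ follow from the definitions. If only terminal 1 and the helpers transmit, then $(K_1,{\bf F})$ is a function of $({\bf X}_1,{\bf Z})$. Fano's inequality then gives, for $i\in A\setminus\{1\}$,
\[
H(K_1|{\bf F},{\bf Z})\le I(K_1\wedge{\bf X}_i|{\bf F},{\bf Z})+o(n)\le nI(X_1\wedge X_i|Z)+o(n).
\]
Hence $C^0_\to\le C_\to$.

Now consider the scheme of Model A. Each value of $({\bf Z},{\bf F})$ defines an intersection of events, one for each segment. The segments therefore remain independent given $({\bf Z},{\bf F})$, and the $K^{(j)}$ come from distinct segments. Those from step (ii) are conditionally uniform, because the members of a regular subset are equiprobable given the block transcripts. Those from step (iii) are conditionally uniform because the extraction is perfect. So $K_1$ is perfect.

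By (\ref{block}) and Lemma 1, for fixed $J$ the probability of a failure or a decoding error is exponentially small in $N$. The rate tends to $JR/(J+1)$, and $J$ is arbitrary. For $C^0_\to$, take $R<\min\{C_\to,U_\to\}$, $m=1$, $G=Z$, and an extraction protocol in which $A\setminus\{1\}$ is silent. \hfill$\Box$

\subsection{Proofs of Proposition 1 and Theorem 2}

Delete the letters of probability zero and put $\Lambda=\mathbb Z[P]$. Take indeterminates $T_x$, $x\in{\cal X}$, and let $s=\sum_xT_x$. A {\it packet} is a nonzero homogeneous polynomial with nonnegative integer coefficients. As in \cite{DouMau07}, we encode a set of sequences by the polynomial that counts its members of each type. Partitions of ${\cal X}^n$ then correspond to decompositions of $s^n$ into packets, and a packet $u$ has probability $u(P)$.

Inequalities between polynomials are coefficientwise, and ${\rm abs}(e)$ is $e$ with its coefficients replaced by their absolute values. Given a seminorm on $\Lambda$, let $\langle u\rangle$ be the value of $u$ at $(|P(x)|)_{x\in{\cal X}}$, and put $S=\langle s\rangle$. Note that $|u(P)|\le\langle u\rangle$ for a packet $u$, that $S\ge1$, and that $|b|\le b$.

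For the first assertion, let $s^n=g_1+\dots+g_M$ with $Mg_k(P)=1$. Every $Q\in{\cal V}(P)$ satisfies $Mg_k(Q)=1$, so $Q(x)^n\le1/M$. Also $1\le|M|\langle g_k\rangle$ for every seminorm, and summing over $k$ gives $M\le|M|S^n$. Thus $(M,1/n)$ is admissible.

The second assertion needs a way to turn inequalities for seminorms into exact identities.

{\bf Lemma 4}: Let $\sigma$ be a packet of degree $n\ge1$ that contains every monomial of that degree, with $\sigma(P)=1$. Let $w$ be a packet with $N_w$ monomials, let $a\in\Lambda$, and let $\theta>0$. Suppose that $\langle w\rangle>0$ and $2N_w|a|\le\theta\langle w\rangle$ for every seminorm on $\Lambda$. Then there are constants $\Gamma$ and $c\in\mathbb N$, and integer polynomials $e_j$, $j\ge0$, with
\begin{equation}\label{rep}
e_j(P)=a^j,\qquad{\rm abs}(e_j)\le\Gamma\theta^jw^j\sigma^{j+c}.
\end{equation}

{\it Proof}: We may assume that $a\ne0$. Write $w=\sum_\beta w_\beta T^\beta$ with $w_\beta>0$, and put $\Omega=\max\{2,\theta\max_\beta w_\beta\}$. Consider the ring generated by the numbers $P^\beta/a$, with weights $1/(\theta w_\beta)$, and by all monomials in $P$ of degree $n$, with weight $\Omega$. This ring contains $\Lambda$. A seminorm bounded by these weights would give $\langle w\rangle\le N_w|a|/\theta\le\langle w\rangle/2$, which is impossible.

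Lemma 3 therefore represents 1 with total weight less than 1. A nonzero term with $i$ generators of the first kind and $i'$ of the second has weight at least $\Omega^{i'-i}$, so $i'<i$. Multiply that term by $\sigma(P)^{i-i'}=1$. Collecting terms gives integer polynomials $f_i$ and numbers $\lambda_i\ge0$ with
\[
1=\sum_{i=1}^kf_i(P)a^{-i},\qquad{\rm abs}(f_i)\le\lambda_i(\theta w\sigma)^i,\qquad\sum_i\lambda_i<1 .
\]
Hence the recursion $e_j=\sum_if_ie_{j-i}$, $j\ge k$, preserves (\ref{rep}).

It remains to treat $j<k$. Since $\langle w\rangle>0$ always, no maximal ideal of $\Lambda$ contains all the $P^\beta$. So the values of the monomials of $w^j$ generate the unit ideal, and $a^j$ is a combination of them with coefficients in $\Lambda$. Since $s(P)=1$, each of these coefficients is the value of a homogeneous integer polynomial of degree $n(j+c)$, for all large $c$. A large $\Gamma$ now gives (\ref{rep}) for these finitely many $j$. \hfill$\Box$

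Let $(b,\rho)$ be admissible. By (\ref{ad2}), no maximal ideal contains $b$, so $1/b\in\Lambda$. We shall repeatedly split off packets whose probabilities are exact powers of $1/b$, leaving a remainder that still contains a scaled copy of the source.

\noindent{\it Step 1: Parameters.} Fix $0<\varepsilon<\min\{\rho/3,1/4\}$ and an integer $m\ge\max\{16\rho,3\}/\varepsilon$. There is $\kappa\in(0,\varepsilon/2]$ such that every seminorm satisfies
\begin{equation}\label{dich}
S<b^\kappa\quad\Longrightarrow\quad\max_x|P(x)|\le b^{-(\rho-\varepsilon)} .
\end{equation}
Indeed, if $S=1$, then (\ref{ad2}) forces $|b|=b$, so the seminorm is $|\varphi(\cdot)|_\infty$ for some $\varphi:\Lambda\to\mathbb C$. The numbers $\varphi(P(x))$ sum to 1, and so do their moduli. They thus form a pmf in ${\cal V}(P)$, and are at most $b^{-\rho}$ by (\ref{ad1}). The seminorms with $S\le b$ form a compact set under pointwise convergence, and (\ref{dich}) follows.

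Put $\gamma=\kappa/(8m)$. Below, $n_0$ is a sufficiently large constant depending only on $|{\cal X}|,b,\rho,\varepsilon,m,\kappa$. A {\it state} is a packet $u$ of degree $n\ge n_0$ such that, for an integer $t\ge0$,
\[
u(P)=b^{-t},\qquad\sigma:=b^tu\ge2b^{-\gamma n}s^n .
\]
For example, $s^{n_0}$ is a state. In Steps 2 and 3 we fix a state with $t\le(\rho-3\varepsilon)n$.

\noindent{\it Step 2: Approximate division.} Put
\[
k=\lfloor(\rho-2\varepsilon)mn\rfloor,\qquad\nu=k-mt\ge\varepsilon mn-1,\qquad N=b^\nu .
\]
Divide the coefficients of $u^m$ by $N$, to get $u^m=y+Nv$ with the coefficients of $y$ in $[0,N)$. Let
\[
a=y(P)/N=b^{-k}-v(P),\qquad w=v\sigma .
\]
We claim that Lemma 4 applies with $\theta=b^{-\kappa n/2}$.

Fix a seminorm. Apply (\ref{ad2}) to its powers, and then Lemma 2 with $\lambda_0=1$, $R=\rho\log b$ and $r=-\rho\log|b|$. Round the resulting $Q$ down to a type of length $mn$, giving the excess to a letter with the largest $|P(x)|$. This does not decrease $\sum_xQ(x)\log|P(x)|$, and it changes $H(Q)$ by $o(1)$, uniformly in the seminorm. We obtain a monomial $T^\beta$ whose coefficient $c_\beta$ in $s^{mn}$ satisfies
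\[
c_\beta\ge b^{(\rho-\gamma)mn},\qquad c_\beta|P^\beta|\ge b^{-\gamma mn}(b/|b|)^{\rho mn}.
\]
Now $u^m/N=b^{-k}\sigma^m\ge b^{-k-\gamma mn}s^{mn}$, and $b^{-k-\gamma mn}c_\beta\ge1$. The coefficient of $T^\beta$ in $v$ is therefore at least $\frac12b^{-k-\gamma mn}c_\beta$. Since $k\le\rho mn$,
\begin{equation}\label{vlow}
\langle v\rangle\ge\tfrac12b^{-2\gamma mn}|b|^{-k}>0 .
\end{equation}

If $S\ge b^\kappa$, then $\langle\sigma\rangle\ge2b^{(\kappa-\gamma)n}$, and (\ref{vlow}) gives $|a|\le|b|^{-k}+\langle v\rangle\le3b^{2\gamma mn}\langle v\rangle$.

If $S<b^\kappa$, we still have $\langle\sigma\rangle\ge2b^{-\gamma n}$, and (\ref{ad2}) gives $(b/|b|)^\nu\le S^{mn}\le b^{\varepsilon mn/2}$. Put $\Pi=(mn+1)^{|{\cal X}|}$. By (\ref{dich}) and (\ref{vlow}),
\[
|a|\le\Pi\,(b/|b|)^\nu\,b^{-(\rho-\varepsilon)mn}\le\Pi\,b^{-\varepsilon mn/2}|b|^{-k}\le2\Pi\,b^{(2\gamma m-\kappa)n}\langle v\rangle .
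\]
In both cases $|a|\le2\Pi\,b^{-5\kappa n/8}\langle w\rangle$. As $\Pi$ and $N_w$ are bounded by fixed polynomials in $n$, the claim follows. Let $\Gamma$, $c$ and $e_j$ be as in (\ref{rep}).

\noindent{\it Step 3: Exact division.} Let $L$ be large. Put $J=\lfloor\varepsilon L\rfloor$, $D=(m+2)L+c$, $\zeta=b^{-\lceil\kappa\varepsilon nL/4\rceil}$, and
\[
g_0=\sigma^{2L+c}\sum_{j\le J}\binom LjN^{J-j}y^jv^{L-j},\qquad
e=N^J\sum_{j>J}\binom Lje_j\,(w\sigma)^{L-j}.
\]
By the binomial theorem, $g=g_0+e$ has the exact value
\begin{equation}\label{gval}
g(P)=N^J(a+v(P))^L=b^{-(kL-\nu J)} .
\end{equation}
Comparing (\ref{rep}) with the term $j=0$ of $g_0$ gives
\[
{\rm abs}(e)\le\Gamma2^Lb^{-\kappa\varepsilon nL/2}N^Jv^L\sigma^{2L+c}\le\tfrac12\zeta g_0,
\]
provided that $b^{\kappa\varepsilon n_0/4}\ge4$ and $L$ is large. So $g$ is a packet, and $g\le(1+\zeta/2)g_0$.

Put $N'=b^{\nu(L-J)-t(2L+c)}$. Expanding $u^D=(y+Nv)^L(b^{-t}\sigma)^{2L+c}$ shows that $N'g_0\le u^D$, and (\ref{gval}) gives $N'g(P)=b^{-tD}$. The exponent in $N'$ is at least $(10\rho n-1)L-tc$, so $\zeta N'$ is an integer for large $L$. Remove $(1-\zeta)N'$ copies of $g$ from $u^D$. The remainder $u'$ satisfies
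\begin{equation}\label{split}
u^D=(1-\zeta)N'g+u',\qquad u'\ge\tfrac12\zeta u^D,\qquad u'(P)=\zeta b^{-tD}=:b^{-t'} .
\end{equation}
Its degree is $n'=nD$, and $b^{t'}u'\ge\frac12\sigma^D\ge2b^{-\gamma n'}s^{n'}$. Thus $u'$ is a state. Taking $L\ge c$, we also have
\begin{equation}\label{prog}
\frac{t'}{n'}\ge\frac tn+\frac{\kappa\varepsilon}{4(m+3)},\qquad
\frac{kL-\nu J}{n'}\ge\frac{(1-\varepsilon)k}{(m+3)n}\ge\rho_\varepsilon:=(1-\varepsilon)^2(\rho-3\varepsilon).
\end{equation}

\noindent{\it Step 4: Iteration.} Call a packet $u$ of degree $n$ {\it good} if for each $\delta>0$ there is a constant $\Gamma'$ such that every power $u^L$, $L\ge0$, is a sum of packets with values $b^{-i}$, where the $i$ are integers and $i\ge(\rho_\varepsilon-\delta)nL-\Gamma'$. A packet of value $b^{-i}$ with an integer $i\ge\rho_\varepsilon n$ is good. A sum of good packets of equal degree is good, by the binomial theorem. A state is good if one of its positive powers is good.

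States with $t/n>\rho-3\varepsilon$ are good. For any other state $u$, (\ref{gval})--(\ref{prog}) show that $u$ is good if $u'$ is. The increment of $t/n$ in (\ref{prog}) does not depend on the state. By induction every state is good, and in particular $s^{n_0}$ is.

Choose $\varepsilon$ with $\rho_\varepsilon>\rho'$. For some $n$ we obtain a partition of ${\cal X}^n$ into sets of probabilities $b^{-i}$, $i\ge\lceil\rho'n\rceil$. Since the total is 1, the number of sets of the smallest probability is a multiple of $b$. Merge them $b$ at a time, and repeat until all sets have probability $b^{-\lceil\rho'n\rceil}$. This proves Proposition 1. \hfill$\Box$

{\it Proof of Theorem 2}: In Model B, a perfect $K_1$ is a function of $({\bf X}_1,{\bf Z})$, and it is uniform given ${\bf Z}=(z,\dots,z)$. If $M\ge2$, then $(M,1/n)$ is admissible for every $P_{X_1|Z=z}$, which gives the upper bound on $U_\to$. Conversely, let $(b,\rho)$ be admissible for all $z$, and let $\rho'<\rho$. Terminal 1 groups the positions by the value of $Z$, and applies the partition of Proposition 1 to consecutive blocks within each group. Whatever the value of ${\bf Z}$, this yields at least $\rho'n-O(1)$ independent uniform $b$-ary digits, of which a fixed number are kept. \hfill$\Box$

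\subsection{Proof of Theorem 3}

By Theorem 1 it suffices to evaluate $U$.

\noindent{\it Converse.} Let $K_1$ be perfect with $M$ values. Put $r_\ell=-\frac1n\log|M|_\ell$, so that $R=\frac1n\log M$. Condition on ${\bf Z}=(z,\dots,z)$ and on some value, of positive probability, of the observations in $A\setminus B_z$. The observations that produce a given transcript form a product set, and those in $A\setminus B_z$ are independent of those in $B_z$. So $K_1$ is still uniform given ${\bf F}$.

It follows that $\Pr({\bf X}_1={\bf x},{\bf F}=f)\le\Pr({\bf F}=f)/M$. Summing over $f$ gives (\ref{c1}).

Next, the probabilities of the transcripts sum to 1, so some $f$ has $|\Pr({\bf F}=f)|_\ell\ge1$. For each key value $k$ we then have $|\Pr(K_1=k,{\bf F}=f)|_\ell\ge|M|_\ell^{-1}$. This event must contain a single outcome of ${\bf X}_{B_z}$ whose probability is $\ell$-adically at least that large. The $M$ outcomes so obtained have distinct first components, because $K_1$ is a function of ${\bf X}_1$ and $f$. Hence
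\[
\Big(\sum_xW_{z,\ell}(x)^\lambda\Big)^n\ge M|M|_\ell^{-\lambda},
\]
which is (\ref{c2}).

\noindent{\it Concealed bits.} Let $\mathbb F$ be $\mathbb Q$ or the field $\mathbb F_\ell$. Call a rational joint pmf {\it $\mathbb F$-connected} if it is proportional to an integer array $\Phi$ that has rank at least 2 over $\mathbb F$ across every cut of its terminals into two nonempty sets. The elimination step in the next proof is analogous to the localization of entanglement in \cite{PopRoh92}. The last step uses von Neumann's pair of equiprobable words \cite{Neu51}.

{\bf Lemma 5}: Let a set of terminals that includes 1 and $j\ne1$ have an $\mathbb F$-connected pmf. There is a protocol among these terminals on a fixed number of samples, with an input bit $\xi$ at terminal $j$, such that the law of its transcript $F$ does not depend on $\xi$. Moreover, terminal 1 can compute a rv $V$ with the following property. For every possible transcript $f$ there is a value $v_f$ with
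\[
\Pr(V=v_f|F=f,\xi)=g_f+\xi\delta_f,\qquad g_f,\delta_f\in\mathbb Q,\quad\delta_f\ne0 .
\]
If $\mathbb F=\mathbb F_\ell$, then $|\delta_f|_\ell\ge1$.

{\it Proof}: We eliminate the terminals other than 1 and $j$ one at a time. We maintain that, for {\it every} transcript, the observations retained by the remaining terminals have an $\mathbb F$-connected conditional pmf. Any required number of independent copies of one such conditional pmf can be had. Indeed, repeat the protocol built so far often enough that some transcript must recur that many times, and retain those repetitions.

To eliminate terminal $k$, consider a cut of the other remaining terminals. For each letter $y$ of terminal $k$, let $\Phi_y$ be the corresponding slice of $\Phi$, viewed as a matrix across this cut. Write $\Phi_E=\sum_{y\in E}\Phi_y$, and let $\bar\Phi$ be the sum of all the slices. If $\bar\Phi$ has rank at least 2, terminal $k$ stays silent.

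Otherwise, there is a set $E$ of one or two letters for which $\Phi_E$ has rank at least 2. If there were none, the nonzero slices would have rank one, and any two would share a row space or a column space. Then all would share a row space or all a column space, contradicting connectedness. Take two copies, and let terminal $k$ announce whether both of its letters lie in $E$. The resulting arrays are $\Phi_E\otimes\Phi_E$ and $\bar\Phi\otimes\bar\Phi-\Phi_E\otimes\Phi_E$. Their ranks are at least 4 and 3, respectively.

Do this for each cut on separate copies. The resulting array is a tensor product of arrays that are nonzero over $\mathbb F$, and across each cut one factor has rank at least 2. Hence it is $\mathbb F$-connected.

When only 1 and $j$ remain, some minor $\Delta=\Phi(x,y)\Phi(x',y')-\Phi(x,y')\Phi(x',y)$ is nonzero in $\mathbb F$. Take two copies. Terminal $j$ announces whether its pair of letters equals $(y,y')$ if $\xi=0$, and whether it equals $(y',y)$ if $\xi=1$. These two pairs are equiprobable, so the law of the announcement does not depend on $\xi$. Let $V$ be the pair of letters of terminal 1, and let $v_f=(x,x')$. For either announcement, $\delta_f$ is $\pm\Delta$ divided by a positive integer. \hfill$\Box$

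\noindent{\it Achievability.} Let $(r_\ell)$ satisfy (\ref{c1}) and (\ref{c2}), with $R>0$. Letting $\lambda\to\infty$ shows that only finitely many $r_\ell$ are nonzero. After decreasing them slightly, we may assume that $r_\ell=-\rho\log|b|_\ell$ and $R=\rho\log b$, for an integer $b\ge2$ and some $\rho>0$. Fix $0<\rho'<\rho$.

Fix $z$, condition on $Z=z$, and drop $z$ from the notation. Write $P$ for the pmf of $X_B$ and for its marginals. We construct a protocol on a block consisting of $m$ {\it main} samples, denoted by ${\bf X}_i'$, and $c$ extra samples, where $c$ does not depend on $m$. Its transcript will be independent of the main samples. Let $\mu_f$ be the pmf of terminal 1's whole block given the transcript $f$. We shall show that, for large $m$,
\begin{equation}\label{goal}
(b,\rho'm)\mbox{ is admissible for }\mu_f,\mbox{ for every possible }f.
\end{equation}

Since $\mu_f$ is rational, ${\cal V}(\mu_f)=\{\mu_f\}$. The marginal of $\mu_f$ on the main samples is $P_{X_1}^m$, so $\max\mu_f\le b^{-\rho m}$ by (\ref{c1}). This gives (\ref{ad1}). It also gives (\ref{ad2}) for the seminorms $|\cdot|_\infty^\lambda$, because $\sum\mu_f^\lambda\ge(\max\mu_f)^{\lambda-1}$ for $\lambda\le1$. Condition (\ref{ad2}) is preserved under pointwise limits, so it remains to check it for $|\cdot|_\ell^\lambda$, $\lambda>0$.

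For all but finitely many primes, $W_\ell(x)=|P_{X_1}(x)|_\ell$ for every $x$. For these primes (\ref{ad2}) follows from (\ref{c2}), since
\[
\sum|\mu_f|_\ell^\lambda\ge\Big(\sum_x|P_{X_1}(x)|_\ell^\lambda\Big)^m .
\]
Each remaining prime $\ell$ receives its own extra samples. It suffices to arrange that, for every $f$,
\begin{equation}\label{count}
\mbox{at least $b^{\rho'm}$ blocks have $\mu_f$-probability of $\ell$-adic size at least }|b|_\ell^{-\rho'm}.
\end{equation}

Write $W=W_\ell$, and note that $\max W\ge1$. Lemma 2 with $\lambda_0=\infty$ gives a pmf $Q$ on $\{W>0\}$ with $H(Q)\ge\rho\log b$ and $\sum Q\log W\ge-\rho\log|b|_\ell$. There are two cases.

{\it Case 1}: $\max W=1$. Then no denominator of $P$ is divisible by $\ell$, we have $|b|_\ell=1$, and $W=1$ on the support of $Q$.

{\it Case 2}: $\max W>1$. Mix into $Q$ a small mass at a maximizer of $W$, so that
\begin{equation}\label{slack}
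H(Q)>\rho'\log b,\qquad\sum_xQ(x)\log W(x)>-\rho'\log|b|_\ell .
\end{equation}

For $I\subseteq B\setminus\{1\}$, let $W^I(x)=\max_{x_I}|P(x,x_I)|_\ell$, so that $W^I\le W$. Choose $I$ minimal subject to $W^I=W$ on the support of $Q$. Let ${\cal T}_m$ be type classes whose types tend to $Q$ and have the same support as $Q$. Extend $W$ and the $W^{I'}$ multiplicatively to sequences. By minimality,
\begin{equation}\label{dom}
\max_{{\bf x}\in{\cal T}_m}W^{I'}({\bf x})/W({\bf x})\to0\qquad\mbox{for every }I'\subsetneq I .
\end{equation}

In Case 2 the pmf of $X_B$ is $\mathbb Q$-connected, by the definition of $B$. In Case 1 the pmf of $(X_1,X_I)$ is $\mathbb F_\ell$-connected. Otherwise, having total 1, it would be congruent modulo $\ell$ to the product of its marginals on $\{1\}\cup I'$ and $I\setminus I'$, for some $I'\subsetneq I$. Then $W^I(x)=1$ would imply $W^{I'}(x)=1$, contrary to minimality.

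For each $j\in I$, run the protocol of Lemma 5 for this connected pmf on fresh extra samples, with input $\xi_j=\phi_j({\bf X}_j')$. The Boolean functions $\phi_j$ are chosen below. Given the main samples, all these runs, for all the primes, are independent, and the laws of their transcripts are fixed. So the whole transcript is independent of the main samples, as promised. Given the transcript $f$, write $g_j,\delta_j,v_j$ for the quantities of Lemma 5 in the run of terminal $j$ for the prime $\ell$. Then
\begin{equation}\label{expand}
\Pr({\bf X}_1'={\bf x},\ V_j=v_j\mbox{ for }j\in I\,|\,f)=\sum_{I'\subseteq I}\ \prod_{j\in I'}\delta_j\prod_{j\in I\setminus I'}g_j\ \Psi_{I'}({\bf x}),
\end{equation}
where
\[
\Psi_{I'}({\bf x})=\sum_{{\bf x}_{I'}}P^m({\bf x},{\bf x}_{I'})\prod_{j\in I'}\phi_j({\bf x}_j),\qquad|\Psi_{I'}({\bf x})|_\ell\le W^{I'}({\bf x}).
\]

Choose the values of the $\phi_j$ as independent fair bits. For ${\bf x}\in{\cal T}_m$, $\Psi_I({\bf x})$ is a multilinear form of degree $|I|$ in these bits, and one of its coefficients has $\ell$-adic size $W({\bf x})$. Fix all bits except the $|I|$ that occur in that monomial. The coefficient is then a signed sum of the $2^{|I|}$ possible values of the form. Hence $|\Psi_I({\bf x})|_\ell=W({\bf x})$ with probability at least $2^{-|I|}$. Fix deterministic functions $\phi_j$ for which this equality holds for at least $2^{-|I|}|{\cal T}_m|$ sequences ${\bf x}\in{\cal T}_m$. For large $m$, their number is at least $b^{\rho'm}$.

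The $g_j$ and $\delta_j$ range over a finite set that does not depend on $m$. By (\ref{dom}), for large $m$ and each such ${\bf x}$, the term $I'=I$ strictly dominates the others in (\ref{expand}), simultaneously for all $f$. So (\ref{expand}) has $\ell$-adic size $W({\bf x})\prod_j|\delta_j|_\ell$. In Case 1 this is at least $1=|b|_\ell^{-\rho'm}$. In Case 2 it is at least $|b|_\ell^{-\rho'm}$ for large $m$, by (\ref{slack}). Finally, (\ref{expand}) is a sum of values of $\mu_f$ on blocks with main part ${\bf x}$, and one of these values is $\ell$-adically at least as large as the sum. This proves (\ref{count}), and hence (\ref{goal}).

To finish, take the same $m$ and $c$ for all $z$. Group the $n$ positions by the value of $Z$, cut each group into blocks of length $m+c$, and run the above protocol on each block. Given ${\bf Z}$ and all the transcripts, the blocks of terminal 1 are independent. Each has one of finitely many pmfs, all satisfying (\ref{goal}). For any $\rho''<\rho'$, the grouping argument of Theorem 2 yields $\rho''mn/(m+c)-O(1)$ perfect $b$-ary digits. Letting $m\to\infty$ and then $\rho'',\rho'\to\rho$ gives $U\ge R$. \hfill$\Box$

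\subsection{Proof of Theorem 4}

In Model 4 of \cite{YeNar05}, conditioning on the helper's observations gives Model D up to a known relabeling at terminal 2. It therefore suffices to treat Model D.

(a) For a fixed protocol, the equations $M\Pr(K_1=k,{\bf F}=f)=\Pr({\bf F}=f)$ are integer polynomial relations in $p$ and $q$. By algebraic independence they hold identically. At $p=q=0$ the observations are constant, which forces $M=1$.

(b) We apply Theorem 3. The joint probabilities are $\Pr(V=x_1\oplus x_2)\Pr(X_2=x_2)$. Suppose that a prime $\ell$ divides both $\alpha\beta$ and $\alpha'\beta'$. Then one of $|p|_\ell$, $|1-p|_\ell$ equals 1 and the other is smaller, and likewise for $q$. So one value of $W_\ell$ equals 1 and the other is smaller. Letting $\lambda\to\infty$ in (\ref{c2}) gives $U=0$.

Otherwise, for each prime $\ell$ either $|p|_\ell=|1-p|_\ell$ or $|q|_\ell=|1-q|_\ell$. Hence $W_\ell(0)=W_\ell(1)=|D|_\ell^{-1}$, where $D=(\alpha+\beta)(\alpha'+\beta')$. The constraints (\ref{c2}) become $R\le1$ and $r_\ell\le-\log|D|_\ell$. The latter bounds sum to $\log D>1$. Thus $U=H_\infty(X_1)$ and $C^0=C^*$.

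(c) Suppose that $\{0,1\}^n$ is split into $M\ge2$ equiprobable sets, and put $\tau=\pi/(1-\pi)$. Equate the probability of the set containing the all-ones word with that of another set, and divide by $(1-\pi)^n$. This gives a monic integer equation for $\tau$. The all-zeros word likewise gives one for $1/\tau$. The only positive rational with both properties is $\tau=1$, which corresponds to $q=\frac12$.

(d) Let $\pi(1-\pi)=2^{-r}$ with $r\ge2$ rational, and put $\rho=H_\infty(X_1)\le1$. By Theorem 2 and (\ref{ad1}), it suffices to show that $(2,\rho)$ is admissible. A suitable power of the equation $2^r\pi(1-\pi)=1$ has integer coefficients. So every $Q\in{\cal V}(P_{X_1})$ has $Q(0)Q(1)=2^{-r}$, which gives (\ref{ad1}). For the same reason, every seminorm has $|2|>0$ and $|\pi||1-\pi|=|2|^{-r}$.

If $|2|\le1$, then $|\pi|+|1-\pi|\ge2|2|^{-r/2}\ge2/|2|\ge(2/|2|)^\rho$. If $|2|>1$, the seminorm is $|\varphi(\cdot)|_\infty^\lambda$ with $0<\lambda\le1$. The moduli of $\varphi(\pi)$ and $1-\varphi(\pi)$ have product $\pi(1-\pi)$ and sum at least 1. For two positive numbers with a fixed product, the sum of their $\lambda$th powers increases with their sum. Therefore
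\[
|\pi|+|1-\pi|\ge\pi^\lambda+(1-\pi)^\lambda\ge2^{(1-\lambda)\rho}=(2/|2|)^\rho ,
\]
which is (\ref{ad2}). \hfill$\Box$

\end{document}
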